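# Viable Linear Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** One asset is traded over finitely many periods at prices that are linear in current and past volume, with positive slopes. The impact may be transient, time-dependent, and driven by a finite public state. We ask which such rules are quoted by competitive Bayesian market makers for some noise-trading process that is independent of the asset's value. If enough risk-neutral informed traders compete, each taking the others' orders as given, the answer is exactly the rules under which no trading plan has a negative expected impact cost. With a single insider and deterministic liquidity more is required, and we give the exact condition. When the insider is informed at the outset, the additional requirement is that some cost-minimizing buy program raise the expected price in every period and end with a purchase. All positive, nonincreasing, log-convex decay kernels pass this test.

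## 1. Introduction

Which price-impact functions can a rational market produce? Models of optimal execution take the function as given. In Huberman and Stanzl (2005), a liquidity trader faces an arbitrary sequence of slopes and an arbitrary speed of price reversion. The only discipline placed on these parameters is that they must not invite manipulation, and later work on transient and stochastic impact relies on the same discipline.

The condition is clearly necessary, because a trader who could manipulate would do so without limit. Whether it is sufficient is another matter: would market makers who learn from order flow ever quote such prices? For frictionless markets, the step from no arbitrage to equilibrium was taken by Harrison and Kreps (1979). For price impact, equilibria have been computed in particular economies, beginning with Kyle (1985), but to our knowledge the set of rules that can arise has not been described. Huberman and Stanzl meet this gap when their analysis of trading frequency calls for an equilibrium account of the slope and the speed of reversion.

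This paper describes that set for linear rules, one asset, and a finite horizon. We fix the rule and look for an economy that generates it. Noise trades must be independent of the asset's value, but their variances and autocorrelations are free.

Our first result is a converse to the no-manipulation principle. A linear rule with positive slopes is an equilibrium if and only if no trading plan has a negative expected impact cost. The rule may have any decay pattern, and liquidity may depend on a finite public state. The supporting economy has finitely many risk-neutral informed traders, each of whom takes the orders of the others as given. Thus every such execution model describes a market in which prices equal conditional expectations of value.

Our second result concerns a monopolist insider and deterministic liquidity. Here the absence of manipulation is not enough, and the missing condition can be read off the liquidity trader's problem. If the insider is informed at the outset, some cheapest way of buying a share must push the expected price up in every period and end with a purchase. We also give the exact condition for any other timing of information. Necessity requires no distributional assumption beyond finite variances.

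The second result gives an economic meaning to the short sales that Huberman and Stanzl discuss. When every nonzero plan has a positive cost, their price process is a single-insider equilibrium if and only if the risk-neutral buyer's optimal program consists of purchases only. The result also shows that positive, nonincreasing, log-convex decay kernels, including exponential and power-law ones, are exact Kyle equilibria, with noise trades that we give in closed form.

Section 2 sets up the model. Section 3 treats competing informed traders and Section 4 a single insider. Section 5 exhibits the supporting noise trades, and Section 6 derives a restriction on cross impact. Section 7 relates the results to earlier work, and Section 8 lists what remains open. The Appendix collects the proofs.

## 2. The Equilibrium Problem

One asset is traded in periods $1,\dots,N$. Prices and values are measured net of the initial price, so $p_0=0$. If $y_m$ is the net volume in period $m$, the transaction price in period $n$ is

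$$p_n=\sum_{m\le n}G_{nm}y_m . \tag{1}$$

We write $p=Gy$, with $G$ lower triangular, and assume that the slopes $\lambda_n\equiv G_{nn}$ are positive.

Liquidity may be stochastic. A *scenario* is drawn from a finite set, each with positive probability. The public learns about it through a filtration $\mathcal P_1\subset\dots\subset\mathcal P_N$, and $G_{nm}$ is $\mathcal P_n$-measurable. We call $G$ *deterministic* if there is only one scenario. The price process of Huberman and Stanzl (2005), with updating weight $0\le\alpha\le1$, is the deterministic case

$$G_{nn}=\lambda_n,\qquad G_{nm}=(1-\alpha)\lambda_m\quad\text{for } m<n. \tag{2}$$

A *plan* is a sequence of trades $q=(q_1,\dots,q_N)$ adapted to $\{\mathcal P_n\}$. We call $G$ *manipulation-free* if

$$\mathbb E[q^TGq]\ge0\quad\text{for every plan } q, \tag{3}$$

and *strictly* so if the inequality is strict for $q\ne0$.

An *economy* has three ingredients, all square-integrable.

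* **Signals** $s_1,\dots,s_N$ are independent, with zero means and variances $\sigma_k^2$. The asset pays $v=s_1+\dots+s_N$ after period $N$.
* **Traders** $i=1,\dots,I$ are risk-neutral. Trader $i$ knows $\mathcal F^i_n\supset\mathcal P_n$ when he submits his order $x^i_n$. These $\sigma$-algebras increase with $n$, and $s_k$ is independent of $\mathcal F^i_n$ for $n<k$.
* **Noise trades** $z_1,\dots,z_N$ are uninformed: the pair formed by $z$ and the scenario is independent of the signals. They are also not perfectly predictable: $z_n$ is not almost surely a function of $z_1,\dots,z_{n-1}$ and the traders' period-$n$ information.

Volume is $y=z+\sum_ix^i$, and $\eta^i=y-x^i$ is the volume of everyone but trader $i$. The rule $G$ is an *equilibrium* of the economy if there are orders $x^1,\dots,x^I$ with two properties. First, each $x^i$ solves

$$\max_q\ \mathbb E\Big[\sum_{n=1}^Nq_n\big(v-(G(q+\eta^i))_n\big)\Big] \tag{4}$$

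over square-integrable $q$ adapted to $\{\mathcal F^i_n\}$. Second, market makers price competitively:

$$p_n=\mathbb E[v\mid\mathcal P_n,y_1,\dots,y_n],\qquad 1\le n\le N. \tag{5}$$

Two kinds of traders will appear. A *program trader* knows only $\mathcal P_n$ and the signals he has received, so his orders do not respond to volume. A *monitoring trader* also observes $z_1,\dots,z_{n-1}$.

REMARK 1. Huberman and Stanzl (2004) impose (3) on round trips only. Condition (3) also forbids buying a position at an expected average price below the initial one, which Gatheral and Schied (2013) call the absence of negative expected liquidation costs. Theorem 1 shows that equilibrium requires this stronger form.

REMARK 2. In (4) a trader takes the others' volume as a given process, as the liquidity trader of Huberman and Stanzl does. For program traders this is an ordinary Nash equilibrium in schedules. For a single monitoring trader it is Kyle's game, because past prices reveal past noise trades to him. For several monitoring traders it is an open-loop equilibrium, in which rivals do not react to a deviation.

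REMARK 3. Independent public news can be added to both the value and the price. It affects neither (4) nor (5), and we omit it.

## 3. Competing Informed Traders

We begin with the main result.

THEOREM 1. (i) If $G$ is an equilibrium of some economy, then it is manipulation-free.

(ii) Let $G$ be manipulation-free and let $\sigma_1^2,\dots,\sigma_N^2$ be any positive numbers. There is an $I_0$ such that, for every $I\ge I_0$, $G$ is an equilibrium of an economy with $I$ traders and the following features. The signals are Gaussian with variances $\sigma_k^2$. Trader 1 learns $s_k$ in period $k$, and the others learn it in period $k+1$. Given the scenario, noise trades are Gaussian with a nonsingular covariance matrix.

The traders can be taken to be all program traders or, with a different noise process, all monitoring traders. In the second case each of them knows all past prices and volumes.

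Part (i) is the familiar direction, and part (ii) is the converse. Volume has full support in the supporting economy, so Bayes' rule determines the price after every history. No entry of $G$ is sustained by beliefs about orders that never occur.

The idea is as follows. An informed trader who expects to be alone for a long time may exploit the shape of $G$, for instance by selling on good news in order to buy more cheaply later. Market makers would not attach a positive slope to such orders. If rivals learn his signal one period later, they compete away most of the later profit. His signal then enters the price in two nearly equal steps, whatever the shape of $G$. What is left is to choose noise trades that make the price a conditional expectation, and this amounts to factoring a positive definite matrix.

### 3.1. THE TWO-PERIOD PROBLEM

Take $N=2$ and $\alpha=0$ in (2), and put $r=\lambda_1/\lambda_2$. The rule is manipulation-free if and only if $r\le4$. With $I$ traders informed as in Theorem 1, the first-order conditions (equation (13) below) show that a unit of $s_1$ moves the first price by

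$$\frac{I+1-r}{2I+2-r}. \tag{6}$$

The second period closes the fraction $I/(I+1)$ of the remaining gap.

For $I=1$ and $2\le r<4$, expression (6) is not positive. The insider abstains or sells on good news, and a positive $\lambda_1$ cannot be rational. A single insider therefore supports only $r<2$. With $I=4$, both price responses are positive and sum to less than one for every $r\le4$, and the whole manipulation-free range is supported.

### 3.2. TRADERS WHO REACT TO PRICES

The open-loop assumption can be dispensed with if informed traders are short-lived. Modify the economy as follows. In period $k$ a new insider observes $s_k$ and all past prices, trades once, and leaves. In addition, an uninformed speculator observes past prices and may trade in every period.

PROPOSITION 1. Every deterministic, manipulation-free $G$ is an equilibrium of such an economy, for suitable Gaussian signals and noise trades. The speculator does not trade, and no equilibrium order depends on past prices.

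Since no order depends on past prices, nobody would react to a deviation. The speculator therefore faces exactly the impact $G$.

## 4. A Single Insider

From now on $G$ is deterministic, and $A\equiv G+G^T$. A *single-insider economy* has $I=1$ and $\sigma_1^2>0$, and the insider knows $s_k$ from period $k$ on. Signals and noise trades need not be Gaussian. The insider may randomize, and he may have advance information about noise trades.

Consider a risk-neutral liquidity trader who must buy a given quantity in periods $k,\dots,N$. He minimizes $q^TGq$. When $G$ is manipulation-free, his optimal programs are those with the same marginal cost $(Aq)_n$ in all of these periods. Scaling the quantity so that the marginal cost is one gives

$$\xi^k_n=0\quad\text{for } n<k,\qquad (A\xi^k)_n=1\quad\text{for } n\ge k. \tag{7}$$

Let $d^k_n\equiv(G\xi^k)_n-(G\xi^k)_{n-1}$, with $(G\xi^k)_0=0$, be the expected price changes along this program. Define

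$$M\equiv\sum_{k=1}^N\sigma_k^2\,\big[\operatorname{diag}(d^k)-d^k(d^k)^T\big], \tag{8}$$

omitting the terms with $\sigma_k^2=0$.

THEOREM 2. The rule $G$ is an equilibrium of some single-insider economy with signal variances $\sigma_1^2,\dots,\sigma_N^2$ if and only if

(i) $G$ is manipulation-free, and

(ii) for each $k$ with $\sigma_k^2>0$, (7) has a solution, and these solutions can be chosen so that $M$ is positive definite.

The economy can then be taken to be Gaussian, with either a program trader or a monitoring trader.

If $G$ is strictly manipulation-free, the solutions of (7) are unique. Deciding whether some flow of information supports $G$ is then a linear matrix inequality in the $\sigma_k^2$. In several cases it can be solved explicitly.

### 4.1. INFORMATION AT THE OUTSET

The insider is *informed at the outset* if $\sigma_k^2=0$ for all $k>1$, as in Kyle (1985).

THEOREM 3. The rule $G$ is an equilibrium with a single insider informed at the outset if and only if it is manipulation-free and some cost-minimizing program $q$ for buying one share satisfies

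$$0<(Gq)_1<(Gq)_2<\dots<(Gq)_N\qquad\text{and}\qquad q_N>0. \tag{9}$$

In every such equilibrium, one of these programs also satisfies $\operatorname{Var}(p_n)=\operatorname{Var}(v)\,(Gq)_n/(2q^TGq)$ for all $n$.

The last statement can be tested without observing noise trades. The price variance generated by order flow accumulates along the same curve as the expected price during an optimal purchase.

Condition (9) can fail for very regular rules. Let $N=4$, and let the impact of a trade at lags $0,1,2,3$ be $2,1,0,0$. This rule is strictly manipulation-free, and the optimal program is proportional to $(4,3,3,4)$, so it contains only purchases. The expected prices are proportional to $(8,10,9,11)$. Hence no insider informed at the outset can support the rule.

### 4.2. SHORT SALES

Let $G$ be strictly manipulation-free, and let $b_k\equiv\lambda_k\xi^k_k$. This is the price paid for the first trade of the program that starts in period $k$, as a fraction of its marginal cost.

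PROPOSITION 2. If $0<b_k<1$ for all $k$, then $G$ is a single-insider equilibrium for some positive signal variances. Conversely, $0<b_1<1$ in every single-insider equilibrium.

Suppose that $G$ has nonnegative entries and that each $\xi^k$ begins with a purchase and contains no sale. Row $k$ of (7) then gives $0<b_k\le1/2$, so $G$ is supported. For the process (2), the absence of sales is also necessary.

PROPOSITION 3. Let $G$ be given by (2) and be strictly manipulation-free. Let $q$ be the cost-minimizing program for buying one share in periods $1,\dots,N$.

(i) $G$ is an equilibrium of some single-insider economy if and only if $q_n>0$ for all $n$.

(ii) $G$ is an equilibrium with a single insider informed at the outset if and only if $\lambda_nq_n>\alpha\lambda_{n-1}q_{n-1}$ for all $n$, where $\lambda_0q_0\equiv0$.

Thus, within this class, a short-sale constraint never binds for a risk-neutral buyer in a market with one insider. Take the slopes of Figure 6a in Huberman and Stanzl (2005), where $N=13$, $\alpha=0$, $\lambda_2=\dots=\lambda_{13}=\lambda$, and $\lambda_1=1.5\lambda$. A single insider requires $\lambda_1<13\lambda/12$, whereas competition allows $\lambda_1\le13\lambda/6$. Those slopes can arise under competition but not under monopoly.

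### 4.3. DECAY KERNELS

Now let $G_{nm}=g_{n-m}$ for a sequence $g_0>0,g_1,g_2,\dots$. Suppose first that the rule is strictly manipulation-free for every $N$. Then $(2g_0,g_1,g_2,\dots)$ is an autocovariance sequence whose partial autocorrelations $\varphi_1,\varphi_2,\dots$ lie in $(-1,1)$.

PROPOSITION 4. For such a kernel and horizon $N$,

$$b_1=\frac{1}{2\prod_{j=1}^{N-1}(1+\varphi_j)}. \tag{10}$$

The kernel is a single-insider equilibrium for every $N$, with signal variances that may depend on $N$, if and only if $\prod_{j=1}^n(1+\varphi_j)>1/2$ for all $n$.

As an example, take Gaussian decay with half of the impact paid on execution, so that $g_0=1/2$ and $g_j=0.9^{j^2}$. The rule is strictly manipulation-free. Since $\varphi_1=0.9$ and $\varphi_2=-0.81$, we have $b_1>1$ for $N=3$, and no single insider supports it over three periods.

The next result covers the kernels $\lambda\rho^j$ with $0<\rho\le1$, the kernels $\lambda(1+j)^{-\beta}$ with $\beta\ge0$, the process (2) with constant slopes and $\alpha<1$, and sums of these.

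PROPOSITION 5. Let $g$ be positive and nonincreasing, with $g_j^2\le g_{j-1}g_{j+1}$ for all $j\ge1$. Then $g$ is a single-insider equilibrium for every $N$ and all signal variances with $\sigma_1^2>0$.

Moreover, define $f_j$ by $g_n=\sum_{j=1}^nf_jg_{n-j}$, and put $f_\infty=1-\sum_{j\ge1} f_j$. These numbers are nonnegative. Consider the random walk that steps by $+j$ and by $-j$ with probability $f_j/2$ each, for $1\le j\le\infty$. If the insider is informed at the outset, $\operatorname{Var}(p_n)/\operatorname{Var}(v)$ is the probability that this walk, started at $n$, leaves $\{1,\dots,N\}$ on the right.

For permanent impact the walk is simple, and price discovery is linear in time. Transient impact gives the walk longer jumps.

## 5. Autocorrelated Noise Trades

When the insider is informed at the outset, the supporting economy can be written down. Let $G$ satisfy the conditions of Theorem 3, normalize $\operatorname{Var}(v)=1$, and write $\xi=q/(2q^TGq)$ and $d=d^1$. Put

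$$\pi_n=1-(G\xi)_n,\qquad \gamma_n=\Big(\frac1{\pi_n}-\frac1{\pi_{n-1}}\Big)^{1/2},\qquad \Gamma_{nj}=\sum_{m=j}^n(G^{-1})_{nm},$$

with $\pi_0=1$. Let $v,\zeta_1,\dots,\zeta_N$ be independent standard normal variables, and let $Z_n=\sum_{m\le n}\gamma_m\zeta_m$.

PROPOSITION 6. The rule $G$ is an equilibrium with a monitoring insider when noise trades and the insider's orders are

$$z_n=\sum_{j\le n}\Gamma_{nj}\big[\pi_j\gamma_j\zeta_j+d_j(Z_{n-1}-Z_{j-1})\big],\qquad x_n=\frac{\xi_n}{\pi_{n-1}}(v-p_{n-1}). \tag{11}$$

Under (2) with $\alpha=0$, these noise trades are serially independent. Under the assumptions of Proposition 5, all their autocovariances are nonnegative.

Under (2) with a constant slope, the price change is $\lambda(y_n-\alpha y_{n-1})$. Condition (5) therefore makes total volume an autoregression with coefficient $\alpha$. Huberman and Stanzl (2005, Section 7) find that the others' volume drops out of the optimal strategy when its autoregressive coefficient equals $\alpha$. For an outsider who faces equilibrium volume, that special case is the only one that can occur.

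## 6. Portfolio Trading

With $K$ assets, orders, prices and values are vectors, and $g_0,g_1,\dots$ are $K\times K$ matrices. Conditions (4) and (5) carry over. Assume that a single insider knows $v$ at the outset, that $\operatorname{Var}(v)$ is nonsingular, and that $z$ is independent of $v$. Assume also that no nonzero linear combination of the first period's noise trades is known to him when he places his first order.

PROPOSITION 7. Suppose that for each horizon $N\le\bar N$ the rule $G_{nm}=g_{n-m}$ is an equilibrium of such an economy, which may depend on $N$. Then $g_0,\dots,g_{\bar N-1}$ are all symmetric.

The absence of manipulation implies nothing of the kind. If $g_0$ is the identity, $g_1$ is any matrix of norm less than one, and the later terms vanish, the rule is strictly manipulation-free for every $N$. Proposition 7 says that, under its assumptions, the impact of one asset on another must equal the reverse impact at every lag.

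## 7. Extant Literature

Huberman and Stanzl (2004) connect the absence of manipulation to viability, in the sense that a trader's problem has a solution when the rule is given. Gatheral (2010) develops the restriction for decay kernels, and Ackermann, Kruse and Urusov (2021) study manipulation under stochastic liquidity. These papers do not ask whether market makers would quote the rule. Part (i) of Theorem 1 is in their spirit, and part (ii) supplies the converse.

Alfonsi, Schied and Slynko (2012) observe that optimal buy programs may contain sales even when manipulation is impossible, with Gaussian decay as a leading example. They propose to exclude such "transaction-triggered" manipulation as a regularity condition. Proposition 3 derives this condition from equilibrium for the process (2). The example after Theorem 3 shows that, for general kernels and an insider informed at the outset, it is the expected price and not the position that must be monotone.

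The equilibrium literature works in the forward direction, from noise trades to prices. Back and Pedersen (1998) allow gradual information and time-varying noise. Collin-Dufresne and Fos (2016) and Ekren, Nikitopoulos and Vy (2026) allow stochastic noise volatility. In these models the pricing rule has permanent impact.

The closest paper to ours is Vodret et al. (2021). They study a stationary Kyle market with autocorrelated noise and obtain decay kernels numerically, and analytically in special cases. They do not determine which kernels can be obtained. Bonart (2026) takes a mechanical impact as given and studies how arbitrageurs reshape it. Cordoni and Lillo (2022) solve a different inverse problem, recovering a kernel from the outcome of a trading game.

Several of our ingredients are borrowed. That competition among insiders speeds up revelation is due to Holden and Subrahmanyam (1992). The short-lived insiders of Proposition 1 resemble those of Admati and Pfleiderer (1988). That transient impact must offset the autocorrelation of volume is the insight of Bouchaud et al. (2004). Specifying the equilibrium price first and recovering the orders afterwards is akin to the construction of Back (1992).

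Symmetric cross impact in a one-period Kyle market appears in Caballé and Krishnan (1994) and Garcia del Molino et al. (2020), and the latter raise the lag-dependent case as a question. Schneider and Lillo (2019) derive symmetry of the immediate impact from no manipulation in continuous time. Proposition 7 concerns all lags.

## 8. Concluding Remarks

For linear price impact in one asset over a finite horizon, the absence of manipulation in the sense of (3) is the only restriction imposed by equilibrium among sufficiently many informed traders. A monopolist insider imposes more, and the additional restrictions are statements about the liquidity trader's optimal programs. An estimated impact function can therefore carry evidence on the structure of informed trading.

Our noise trades are constructed from the rule. We make no claim about existence or uniqueness of equilibrium for a prescribed noise process. We also do not treat long-lived competitors who react to each other's deviations. In that case the market makers' rule differs from the impact that an outsider faces, and it would be natural to characterize the latter. Nonlinear rules, continuous time, and a counterpart of Theorem 1 for portfolios remain open.

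## Appendix

Let $\Pi$ denote the objective in (4), and drop the trader's index. If $p$ is the price when he submits $x$, then for any adapted $\delta$,

$$\Pi(x+\delta)-\Pi(x)=\mathbb E\sum_n\delta_n\Big[v-p_n-\sum_{j\ge n}G_{jn}x_j\Big]-\mathbb E[\delta^TG\delta].$$

Hence $x$ is optimal if and only if $\mathbb E[\delta^TG\delta]\ge0$ for all adapted $\delta$ and

$$\mathbb E[v-p_n\mid\mathcal F_n]=\mathbb E\Big[\sum_{j\ge n}G_{jn}x_j\,\Big|\,\mathcal F_n\Big],\qquad 1\le n\le N. \tag{12}$$

We write $\Delta p_n=p_n-p_{n-1}$.

LEMMA 1. Let $G$ be manipulation-free, possibly stochastic. Let trader $i$ know in period $n$ the signals indexed by $S^i_n\subset\{1,\dots,n\}$, where $S^i_n$ increases with $n$. Let $m_{kn}\ge1$ be the number of traders who know $s_k$ in period $n\ge k$. Suppose that for each $k$ with $\sigma_k^2>0$ there is a plan $\xi^k$, vanishing before period $k$, such that

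$$(G\xi^k)_n+\mathbb E\Big[\sum_{j\ge n}G_{jn}\frac{\xi^k_j}{m_{kj}}\,\Big|\,\mathcal P_n\Big]=1,\qquad n\ge k. \tag{13}$$

Suppose also that the matrix $M$, formed from these plans as in (8), is positive definite in every scenario. Then $G$ is an equilibrium with program traders, and also with monitoring traders. In both economies the signals are Gaussian, and noise trades are Gaussian and nondegenerate given the scenario.

*Proof.* Sums over $k$ omit the indices with $\sigma_k^2=0$.

*Step 1: prices.* Let $s_k\sim N(0,\sigma_k^2)$ and $\zeta_n\sim N(0,1)$ be mutually independent and independent of the scenario. Write $M=LL^T$, with $L$ lower triangular and $L_{nn}>0$. Row $n$ of $L$ depends only on the leading $n\times n$ block of $M$, so it is $\mathcal P_n$-measurable. Define

$$p=\sum_kG\xi^ks_k+p^\circ,\qquad \Delta p^\circ=L\zeta,\qquad y=G^{-1}p=\sum_k\xi^ks_k+G^{-1}p^\circ, \tag{14}$$

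with $p_0^\circ=0$. Given the scenario, $(v,\Delta p)$ is Gaussian. With $V_n=\sum_k\sigma_k^2d^k_n\ge M_{nn}>0$, we have

$$\operatorname{Var}(\Delta p)=\sum_k\sigma_k^2d^k(d^k)^T+M=\operatorname{diag}(V),\qquad \operatorname{Cov}(v,\Delta p_n)=V_n .$$

Therefore the expectation of $v$, given the scenario and $\Delta p_1,\dots,\Delta p_n$, is $p_n$. Given $\mathcal P_n$, the first $n$ prices and the first $n$ volumes determine each other. The tower property now yields (5).

*Step 2: orders and noise.* For program traders put $h=0$. For monitoring traders put $\mathcal H_n=\mathcal P_n\vee\sigma(\zeta_1,\dots,\zeta_{n-1})$ and define, backwards in $n$,

$$\lambda_nh_n=-\mathbb E\Big[p^\circ_n+\sum_{j>n}G_{jn}h_j\,\Big|\,\mathcal H_n\Big]. \tag{15}$$

By induction, $h_n$ is linear in $\zeta_1,\dots,\zeta_{n-1}$ with $\mathcal P_n$-measurable coefficients. In both cases set

$$x^i_n=\sum_{k\in S^i_n}\frac{\xi^k_n}{m_{kn}}s_k+h_n,\qquad z=G^{-1}p^\circ-I\,h .$$

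Then $z+\sum_ix^i=y$. Moreover, $z_n$ equals $(L_{nn}/\lambda_n)\zeta_n$ plus a combination of $\zeta_1,\dots,\zeta_{n-1}$ with $\mathcal P_n$-measurable coefficients. So $z$ is uninformed, nondegenerate Gaussian given the scenario, and not perfectly predictable. Also $\mathcal H_n=\mathcal P_n\vee\sigma(z_1,\dots,z_{n-1})$, so $x^i$ is adapted to trader $i$'s information.

*Step 3: optimality.* By independence, the left side of (12) is

$$\sum_{k\in S^i_n}\big(1-(G\xi^k)_n\big)s_k-\mathbb E[p^\circ_n\mid\mathcal F^i_n],$$

and the right side is

$$\sum_{k\in S^i_n}s_k\,\mathbb E\Big[\sum_{j\ge n}G_{jn}\frac{\xi^k_j}{m_{kj}}\,\Big|\,\mathcal P_n\Big]+\mathbb E\Big[\sum_{j\ge n}G_{jn}h_j\,\Big|\,\mathcal F^i_n\Big].$$

The first terms agree by (13). The second terms vanish for program traders and agree by (15) for monitoring traders.

Finally, fixing the value of $(s,\zeta)$ turns any adapted $\delta$ into a plan. Since $(s,\zeta)$ is independent of the scenario, (3) gives $\mathbb E[\delta^TG\delta]\ge0$. □

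*Proof of Theorem 1.* Every plan is adapted to each trader's information, so the second-order condition gives (i).

For (ii), we apply Lemma 1 with $m_{kk}=1$ and $m_{kn}=I$ for $n>k$. Fix $k$ and put $\epsilon=1/I$. Equation (13) is a square linear system on the finite-dimensional space of plans that vanish before period $k$, and its coefficients are affine in $\epsilon$. At $\epsilon=0$ it reads

$$2\lambda_k\xi^k_k=1,\qquad (G\xi^k)_n=1\quad\text{for } n>k .$$

This system is triangular with a nonzero diagonal, hence nonsingular. So (13) has a unique solution for small $\epsilon$, and the solution converges as $\epsilon\to0$.

In the limit $d^k_k=1/2$, $d^k_{k+1}=1/2$ if $k<N$, and all other entries of $d^k$ vanish. Thus, in every scenario and for every $a\in\mathbb R^N$,

$$a^TMa\ \longrightarrow\ \frac14\sum_{k=1}^N\sigma_k^2(a_k-a_{k+1})^2,\qquad a_{N+1}\equiv0 .$$

The limiting form is positive definite and there are finitely many scenarios. Hence $M$ is positive definite in all of them for large $I$, and Lemma 1 applies.

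By (14), prices and volumes before period $n$ depend only on $\mathcal P_n$ and on the $s_j$ and $\zeta_j$ with $j<n$. Every monitoring trader knows these in period $n$. □

LEMMA 2. Let $d^1,\dots,d^N\in\mathbb R^N$ satisfy $d^k_n=0$ for $n<k$ and $0<d^k_k<1$. Then the matrix (8) is positive definite for some positive $\sigma_1^2,\dots,\sigma_N^2$.

*Proof.* The matrix $M^k=\operatorname{diag}(d^k)-d^k(d^k)^T$ vanishes outside the rows and columns $k,\dots,N$, and $M^k_{kk}>0$. Put $\sigma_N^2=1$. Suppose that $\sum_{j>k}\sigma_j^2M^j$ is positive definite on the indices $k+1,\dots,N$, and add $\sigma_k^2M^k$. The $(k,k)$ entry of the sum is positive. Its Schur complement differs from the previous positive definite block by a term of order $\sigma_k^2$. So the sum is positive definite on $k,\dots,N$ for small $\sigma_k^2>0$. Continue down to $k=1$. □

*Proof of Proposition 1.* Let $\xi^k$ have the single nonzero entry $\xi^k_k=1/(2\lambda_k)$, so that $d^k_k=1/2$. Choose the variances by Lemma 2, and define $p$ and $y$ by (14). Step 1 of Lemma 1 does not use (13), so (5) holds. Let $z=G^{-1}p^\circ$, and let the $k$th insider submit $s_k/(2\lambda_k)$.

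By (5), $\mathbb E[v-p_k\mid y_1,\dots,y_{k-1}]=0$. The signal $s_k$ is independent of these volumes, and $\operatorname{Cov}(v-p_k,s_k)=\sigma_k^2/2$. Joint normality gives $\mathbb E[v-p_k\mid s_k,y_1,\dots,y_{k-1}]=s_k/2$. This is $\lambda_k$ times the insider's order, which is the first-order condition of his strictly concave problem.

For the speculator, the zero order satisfies (12) by (5), and the second-order condition is (3). □

*Proof of Theorem 2.* With one trader and deterministic $G$, (13) reduces to (7). Sufficiency therefore follows from Lemma 1.

For necessity, take any single-insider equilibrium. Condition (i) follows from Theorem 1. For $\sigma_k^2>0$ put $\xi^k=\mathbb E[xs_k]/\sigma_k^2$. Since $s_k$ is independent of $\mathcal F_n$ for $n<k$, we have $\xi^k_n=0$ for those $n$. Since $z$ is independent of $s_k$, we have $\mathbb E[ps_k]=\sigma_k^2G\xi^k$. For $n\ge k$, multiplying (12) by $s_k$ and taking expectations gives $1-(G\xi^k)_n=(G^T\xi^k)_n$. This proves (7).

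By (5), the price changes have mean zero, are uncorrelated, and satisfy

$$\operatorname{Var}(\Delta p_n)=\operatorname{Cov}(\Delta p_n,v)=\sum_k\sigma_k^2d^k_n. \tag{16}$$

It follows that $M$ is the covariance matrix of $\Delta p-\sum_kd^ks_k$.

Suppose that $a^TMa=0$ for some $a\ne0$, and let $n$ be the last index with $a_n\ne0$. Then $a^T(\Delta p-\sum_kd^ks_k)=0$ almost surely. This equation contains $z_n$ with the nonzero coefficient $a_n\lambda_n$. Otherwise it involves only $z_1,\dots,z_{n-1}$, $x_1,\dots,x_n$ and $s_1,\dots,s_n$. So $z_n$ is perfectly predictable, a contradiction. □

*Proof of Theorem 3.* Here $M=\sigma_1^2[\operatorname{diag}(d)-dd^T]$ with $d=d^1$. If $M$ is positive definite, its diagonal shows that all $d_n>0$. Given this, $M$ is positive definite if and only if $d^T\operatorname{diag}(d)^{-1}d=\sum_nd_n<1$. By (7), $1-\sum_nd_n=(G^T\xi^1)_N=\lambda_N\xi^1_N$. Hence condition (ii) of Theorem 2 holds if and only if some solution $\xi^1$ of (7) satisfies (9).

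It remains to rescale. Let $G$ be manipulation-free, and let $\mathbf 1$ be the vector of ones. A program $q$ with $\mathbf 1^Tq=1$ is optimal if and only if $Aq=\kappa\mathbf 1$ for some $\kappa$, and then $\kappa=2q^TGq$. If such a $q$ satisfies (9), then $\kappa=(Gq)_N+\lambda_Nq_N>0$, and $q/\kappa$ solves (7).

Conversely, if $A\xi^1=\mathbf 1$, then $\mathbf 1^T\xi^1=(\xi^1)^TA\xi^1>0$, because $A$ is positive semidefinite and $A\xi^1\neq0$. So $\xi^1/\mathbf 1^T\xi^1$ is an optimal program. The variance formula follows by summing (16). □

*Proof of Proposition 2.* We have $d^k_k=b_k$, so the first claim follows from Lemma 2 and Theorem 2. The second follows from $M_{11}=\sigma_1^2b_1(1-b_1)$. □

*Proof of Proposition 3.* Under (2), $d^k_n=\lambda_n\xi^k_n-\alpha\lambda_{n-1}\xi^k_{n-1}$. Part (ii) thus follows from Theorem 3, since the stated inequalities imply $q_N>0$.

For (i), note that trades before period $n$ shift all marginal costs from period $n$ on by the same amount. Hence, for $k\le n$, the restriction of $\xi^k$ to periods $n,\dots,N$ equals $\rho^k_n\xi^n$, where

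$$\rho^k_k=1,\qquad \rho^k_{n+1}=\rho^k_n\big(1-(1-\alpha)b_n\big).$$

Put $t_n=(1-\alpha)\lambda_n\mathbf 1^T\xi^{n+1}\ge0$, with $t_N=0$. Row $n$ of (7) for $\xi^n$ gives

$$b_n\big(2-(1-\alpha)t_n\big)=1-t_n .$$

The number $\lambda_n(2-(1-\alpha)t_n)$ is a Schur complement in a principal submatrix of $A$, so it is positive. It follows that $b_n\le1/2$ and that every $\rho^k_n$ is positive. Since $\lambda_n\xi^1_n=\rho^1_nb_n$, the trade $q_n$ has the sign of $b_n$.

If all $q_n$ are positive, Proposition 2 applies. Conversely, in an equilibrium put

$$T_n=\sum_{k\le n}\sigma_k^2\lambda_n\xi^k_n=b_n\sum_{k\le n}\sigma_k^2\rho^k_n,\qquad T_0=0 .$$

Then $T_n-\alpha T_{n-1}=\sum_k\sigma_k^2d^k_n\ge M_{nn}>0$. By induction every $T_n$ is positive, and so is every $b_n$. □

*Proof of Proposition 4.* Let $\phi_{n1},\dots,\phi_{nn}$ be the coefficients of the best linear predictor of order $n$ for the autocovariances $(2g_0,g_1,\dots)$, and let $e_n$ be its error variance. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Proposition 5.2.1) states that

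$$\phi_{nn}=\varphi_n,\qquad \phi_{nj}=\phi_{n-1,j}-\varphi_n\phi_{n-1,n-j},\qquad e_n=e_{n-1}(1-\varphi_n^2),\qquad e_0=2g_0 .$$

Summing over $j$ gives $1-\sum_j\phi_{nj}=\prod_{j\le n}(1-\varphi_j)$. By the normal equations, the first row of $A^{-1}$ is $(1,-\phi_{N-1,1},\dots,-\phi_{N-1,N-1})/e_{N-1}$. Since $b_1=g_0(A^{-1}\mathbf 1)_1$, we obtain (10).

The number $b_k$ for horizon $N$ equals $b_1$ for horizon $N-k+1$. Both directions now follow from Proposition 2. □

*Proof of Proposition 5.* Normalize $g_0=1$. By the theorem of Kaluza (1928), the numbers $f_j$ of a positive log-convex sequence are nonnegative. Since $g$ is nonincreasing, $g_n\ge g_n\sum_{j\le n}f_j$, and so $f_\infty\ge0$. Also $f_1=g_1>0$.

The matrix $B=G^{-1}$ has ones on the diagonal and $B_{nm}=-f_{n-m}$ below it. Thus $B+B^T=2(\mathrm{Id}-P)$, where $P$ is the transition matrix of the walk restricted to $\{1,\dots,N\}$. The walk leaves this set almost surely, so the symmetric matrix $P$ has spectral radius below one. Hence $A=G(B+B^T)G^T$ is positive definite.

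Put $c=G\xi^1$. Multiplying $A\xi^1=\mathbf 1$ by $B^T$ gives $(B+B^T)c=B^T\mathbf 1$, that is, $c=Pc+\frac12B^T\mathbf 1$. The number $\frac12(B^T\mathbf 1)_n=\frac12(1-\sum_{j\le N-n}f_j)$ is the probability of stepping from $n$ to the right of $N$. So $c_n$ is the probability of exit on the right, and $0<c_n<1$.

For $n<N$, run two walks from $n$ and $n+1$ with the same steps. If the lower walk exits on the right, so does the upper one. With positive probability the first $N-n$ steps are $+1$ and the next $N$ steps are $-1$. Then the upper walk exits on the right and the lower one on the left. Hence $c_n<c_{n+1}$.

The same argument applies on $\{k,\dots,N\}$. So $d^k_n>0$ for $n\ge k$, and $\sum_nd^k_n<1$. As in the proof of Theorem 3, the first term of (8) is positive definite and the others are positive semidefinite. Theorem 2 gives the equilibrium, and Theorem 3 gives the variance formula. □

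*Proof of Proposition 6.* We evaluate the construction of Lemma 1. For $m\le n$,

$$\operatorname{Cov}(\pi_mZ_m,\pi_nZ_n)=\pi_m\pi_n(1/\pi_m-1)=(1-\pi_m)\pi_n .$$

This is the sum of the entries $M_{ij}$ over $i\le m$ and $j\le n$. By uniqueness of the triangular factor, $p^\circ_n=\pi_nZ_n$, and so $\Delta p^\circ_j=\pi_j\gamma_j\zeta_j-d_jZ_{j-1}$.

Since $G^T\xi=\pi$, the solution of (15) is $h_n=-\xi_nZ_{n-1}$. Using $G^{-1}p^\circ=\Gamma\Delta p^\circ$ and $\xi=\Gamma d$ gives the formula for $z$. The formula for $x$ follows from $x_n=\xi_n(v-Z_{n-1})$ and $v-p_{n-1}=\pi_{n-1}(v-Z_{n-1})$.

Under (2) with $\alpha=0$, $\Gamma$ is diagonal, and $z_n=\pi_n\gamma_n\zeta_n/\lambda_n$. Under Proposition 5, $\Gamma_{nj}=(1-\sum_{i\le n-j}f_i)/g_0\ge0$, so each $z_n$ is a nonnegative combination of the $\zeta_m$. □

*Proof of Proposition 7.* Fix a horizon $N$. Let $U=\operatorname{Var}(v)$, and let $X$ be the block column with blocks $X_n=\mathbb E[x_nv^T]$. The second-order condition makes $A=G+G^T$ positive semidefinite. As in the proof of Theorem 2, the first-order condition and (5) give

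$$(AX)_n=U,\qquad (GX)_n=\operatorname{Var}(p_n),\qquad (G^TX)_n=U-\operatorname{Var}(p_n).$$

In particular, $C_1=g_0X_1$ and $C_2=g_0^TX_N$ are symmetric and positive semidefinite.

Let $N=1$, and let $S$ and $W$ be the symmetric and skew parts of $g_0$. Then $2SX_1=U$, so $S$ is positive definite, and $WS^{-1}=(C_1-C_2)U^{-1}$. The left side is similar to a skew-symmetric matrix and the right side to a symmetric one. Both therefore vanish, and $g_0$ is symmetric and positive definite.

Now let $N\ge2$, and suppose that $g_0,\dots,g_{N-2}$ are symmetric. Let $W$ be the skew part of $g_{N-1}$. Write $A=A_0+D$, where the only nonzero blocks of $D$ are $D_{N1}=W$ and $D_{1N}=-W$. Let $J$ reverse the order of the periods. Then $JA_0J=A_0$ and $JDJ=-D$, so $A_0=(A+JAJ)/2$ is positive semidefinite.

Put $X^\pm=(X\pm JX)/2$ and $C^\pm=(C_1\pm C_2)/2$, so that $X^\pm_1=g_0^{-1}C^\pm$. The matrix $C_1=g_0\operatorname{Var}(y_1)g_0$ is positive definite by the assumption on noise trades, and hence so is $C^+$. Since $JAX=AX$, we have $A_0X^-+DX^+=0$. Therefore

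$$(X^-)^TA_0X^-=2(X^-_1)^TWX^+_1=2\,C^-g_0^{-1}Wg_0^{-1}C^+ .$$

Multiply on the right by $(C^+)^{-1}$ and take traces. The right side gives zero, because $C^-$ is symmetric and $g_0^{-1}Wg_0^{-1}$ is skew. The left side is the trace of a positive semidefinite matrix times a positive definite one. So $(X^-)^TA_0X^-=0$, which implies $A_0X^-=0$ and $DX^+=0$. The last block of this equation is $Wg_0^{-1}C^+=0$, and hence $W=0$. □
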